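\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pto}{\xrightarrow{p}}

\title{On the control of the false discovery rate in sliced inverse regression: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Xing proposed a model-free multiple testing procedure, MTA, built on sliced inverse regression. Their main theorem says that it controls the false discovery rate asymptotically. We give a short proof based on the classical central limit theorem for two predictors chosen at random. It needs no high-dimensional Gaussian approximation, no weak dependence assumption and no assumption that limiting distributions exist. The theorem as printed omits two premises that appear only informally in the surrounding text, one on the negative tail of the non-null statistics and one on the estimated precision matrix. We show by counterexamples that it is false if either is left out. We prove it with both made precise, and also in a form that allows all signals to be of the order of the noise.
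\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y$ be a scalar response and $x$ a vector of $p$ predictors. Sufficient dimension reduction describes the regression of $y$ on $x$ by its central subspace $\cS_{y|x}$, the smallest subspace such that $y$ and $x$ are independent given the projection of $x$ onto it. Following \cite{cook}, the irrelevance of the $j$-th predictor is expressed by the hypothesis
\[
\mathcal H_j:\quad\text{every vector of $\cS_{y|x}$ has $j$-th coordinate zero.}
\]
We want to test $\mathcal H_1,\dots,\mathcal H_p$ together while keeping the false discovery rate (FDR), the expected false discovery proportion (FDP), below a level $q$.

Zhao and Xing \cite{zx} compute the sliced inverse regression (SIR) estimator \cite{li} on two parts of the sample. The inner product of the two $j$-th rows is their Angular Balanced Statistic (ABS). Their MTA procedure thresholds these statistics, using the negative tail to estimate the number of false discoveries in the positive tail. This rule comes from the knockoff filter \cite{bc} and is also used in \cite{xzl,dai,du}. The main theorem of \cite{zx}, Theorem 3 there, asserts that $\FDP\le q+o_p(1)$ and $\limsup\FDR\le q$. The closest related result is that of Han, Guo and Zou \cite{hgz} for a studentized statistic. It allows sparse alternatives, and assumes a growing number of strong signals and a bound on the number of appreciable correlations.

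The argument of \cite{zx} has four preparatory steps. The whole estimator is approximated by a Gaussian matrix through the theory of \cite{cck}. Each null statistic is shown to be nearly symmetric. The covariances of the exceedance indicators are bounded under a weak dependence assumption. Finally, the empirical tails are shown to converge to limits whose existence and continuity are assumed.

We replace these steps by a limit theorem in fixed dimension. The first two moments of an empirical tail involve only \emph{two predictors drawn at random}. The covariance matrix of the linearized estimator has bounded operator norm, so the two corresponding rows are nearly uncorrelated. By the classical central limit theorem they are asymptotically independent and Gaussian. Compactness then supplies the limiting distributions, whose continuity and symmetry can be read from an explicit formula. No covariance inequality for nonlinear functions is needed.

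Proving convergence of a random distribution through two independent draws is an old device; see Hoeffding \cite{hoeffding}, Diaconis and Freedman \cite{df} and Sznitman \cite{sznitman}. The role of the average correlation for normal variables is studied in \cite{as}, and \cite{dai} observed that bounded eigenvalues give weak dependence in linear models. The last step, from uniform convergence of the tails to the FDR, is the usual one \cite{sts,xzl,dai}.

We do not prove the theorem of \cite{zx} word for word, because in that form it is false. The text of \cite{zx} takes two things for granted that the theorem does not list: the negative tail of the non-null statistics is negligible, and the estimated precision matrix is ``suitable''. We state both precisely and show that neither can simply be dropped. In exchange, we remove the weak dependence assumption, the conditions (D1) and (D2) on the slices, and the existence of limits.

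Section \ref{sec:sir} gives the limit theorem and Section \ref{sec:mta} applies it to MTA. Section \ref{sec:ex} contains the two counterexamples, which the proof does not use, and Section \ref{sec:con} concludes. The proofs for Sections \ref{sec:sir} and \ref{sec:mta} are in the appendix.

\subsection*{Notation}
The $j$-th row of a matrix $A$, written as a column, is $A_j$, and the $h$-th column is $A_{\cdot h}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$, and the law of $(y,x)$ may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The true and false hypotheses are indexed by $\cS_0$ and $\cS_1$, and $\theta_j=1(j\in\cS_1)$.

\section{Gaussian Approximation of Two Rows of SIR}\label{sec:sir}

Let $x$ be centered, with covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. For a given $H$, let the slices $\mathcal P_1,\dots,\mathcal P_H$ form a non-random partition of $\RR$. Put
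\[
f=\big(1(y\in\mathcal P_1),\dots,1(y\in\mathcal P_H)\big)^T,\qquad B=\Omega\,\E(xf^T)\in\RR^{p\times H}.
\]
As in \cite{zx}, we work under the linearity condition of \cite{li}, which places the columns of $B$ in $\cS_{y|x}$. We use only the consequence that $B_j=0$ for $j\in\cS_0$. Given $m$ independent observations, the SIR estimator is
\[
\hat B=\hat\Omega\,\frac1m\sum_{i=1}^m x_if_i^T,
\]
where $\hat\Omega$ approximates the inverse of $\hat\Sigma=m^{-1}\sum_ix_ix_i^T$. We split a sample of size $n$, independently of the data, into parts of sizes $n_1,n_2\ge cn$. Applying the same method to both gives independent estimators $\hat B^1$ and $\hat B^2$. Below, $m$ stands for $n_1$ or $n_2$.

We keep the first two assumptions of \cite{zx}.

\begin{assumption}\label{a1}
The vector $x$ is sub-Gaussian: $\E\exp\{(a^Tx)^2/C\}\le2$ whenever $|a|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
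The eigenvalues of $\Sigma$ lie in $[c,C]$.
\end{assumption}

In \cite{zx}, $\hat\Omega$ is required to be a suitable approximation, but the term is not defined. We give it the following meaning.

\begin{definition}[Suitable approximation]\label{def}
The estimator $\hat\Omega$ is suitable if, for one of the two choices $\Sigma_*=\hat\Sigma$ and $\Sigma_*=\Sigma$ (the same in both parts of the sample),
\[
\|\hat\Omega-\Omega\|=o_p(1)\qquad\text{and}\qquad\|(\hat\Omega\Sigma_*-I)B\|_F=o_p\big(\sqrt{p/n}\big).
\]
\end{definition}

Put $\epsilon=f-B^Tx$ if $\Sigma_*=\hat\Sigma$, and $\epsilon=f$ if $\Sigma_*=\Sigma$. Define
\[
\xi=\Omega\{x\epsilon^T-\E(x\epsilon^T)\}\in\RR^{p\times H},\qquad\Gamma_{jk}=\E(\xi_j\xi_k^T)\in\RR^{H\times H},
\]
and let $\bar\xi$ be the average of $\xi$ over the $m$ observations. The third bound in the next lemma takes the place of a weak dependence assumption.

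\begin{lemma}\label{lem:mom}
If Assumptions \ref{a1} and \ref{a2} hold, then, with $\mathbf 1=(1,\dots,1)^T$,
\begin{equation}\label{eq:mom}
\max_j\E|\xi_j|^3\le C,\qquad\min_j\mathbf 1^T\Gamma_{jj}\mathbf 1\ge c,\qquad\sum_{j,k=1}^p\|\Gamma_{jk}\|_F^2\le Cp .
\end{equation}
If also $\hat\Omega$ is suitable, then $m\|\hat B-B-\bar\xi\|_F^2=o_p(p)$.
\end{lemma}

Attach to each predictor a non-random label and two normalized errors,
\[
L_j=(\theta_j,\sqrt nB_j,\Gamma_{jj}),\qquad \hat Z_j^\ell=\sqrt{n_\ell}\,(\hat B^\ell_j-B_j),\quad\ell=1,2 .
\]
We regard $\sqrt nB_j$ as a point of the sphere $\RR^H\cup\{\infty\}$. By (\ref{eq:mom}), all labels then lie in one compact subset of a Euclidean space.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\hat\Omega$ be suitable. Let $J$ and $K$ be uniform on $\{1,\dots,p\}$, independent of each other and of the data. Every subsequence has a further subsequence along which
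\[
(L_J,\hat Z_J^1,\hat Z_J^2)\quad\text{and}\quad(L_K,\hat Z_K^1,\hat Z_K^2)
\]
converge jointly in distribution to two independent copies of a triple $(L,Z^1,Z^2)$. Given $L=(\theta,\mu,\Gamma)$, the vectors $Z^1,Z^2$ are independent $N(0,\Gamma)$. Almost surely, $\Gamma\ne0$, and $\mu=0$ when $\theta=0$.
\end{theorem}

\begin{remark}\label{rem:omega}
Let $s$ be the largest number of nonzero entries in a row of $\Omega$. The theory of \cite{zx} is developed under the growth condition $s^3p^3\log^7(pHn)/n\le Cn^{-c}$, which forces $p^3=o(n)$. Here the dimension is restricted only through Definition \ref{def}. Since $\|B\|_F\le C$ (see the proof of Lemma \ref{lem:mom}), the following estimators are suitable.

(i) The true $\Omega$, for any $p$.

(ii) Least squares, $\hat\Omega=\hat\Sigma^{-1}$, whenever $\|\hat\Sigma-\Sigma\|=o_p(1)$. Under the growth condition, this follows from the entrywise variance bound $\E\|\hat\Sigma-\Sigma\|_F^2\le Cp^2/m$. In fact $p=o(n)$ is enough, because $\E\|\hat\Sigma-\Sigma\|\le C(\sqrt{p/m}+p/m)$ under Assumptions \ref{a1} and \ref{a2} \cite[Theorem 4.7.1]{vershynin}.

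(iii) Any estimator with $\|\hat\Omega-\Omega\|=O_p(s\sqrt{\log p/n})$, if $s^2\log p=o(\min\{p,n\})$.

(iv) The nodewise Lasso \cite{mb,vdg} with penalty $\lambda=o((np)^{-1/2})$, if $p=o(n)$. Indeed, (\ref{eq:kkt}) below gives $\|\hat\Omega\hat\Sigma-I\|=O_p(p\lambda)$. With the customary penalty of order $\sqrt{\log p/n}$, FDR control can fail under all the conditions of \cite{zx}; see Section \ref{sec:ex2}.
\end{remark}

\begin{remark}
Fixing $H$ loses nothing. Condition (D2) of \cite{zx} requires $\cov(xf_h)\succeq bI$ for a constant $b>0$. Then $\Sigma=\sum_h\E(xx^Tf_h)\succeq HbI$, so $H$ is bounded, and it is constant along subsequences.
\end{remark}

\section{Multiple Testing using Angular Balanced Statistics}\label{sec:mta}

The ABS of the $j$-th predictor is $M_j=(\hat B_j^1)^T\hat B_j^2$. MTA is unchanged when all the statistics are multiplied by the same positive number. We use $W_j=nM_j$, the scale on which the null limit is continuous, as Lemma 2 of \cite{zx} requires. For $t\ge0$, let
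\begin{align*}
R(t)&=\#\{j:W_j>t\},& R^-(t)&=\#\{j:W_j<-t\},\\
V(t)&=\#\{j\in\cS_0:W_j>t\},& V^-(t)&=\#\{j\in\cS_0:W_j<-t\},
\end{align*}
and
\[
\FDP(t)=\frac{V(t)}{R(t)\vee1},\qquad\widehat{\FDP}(t)=\frac{R^-(t)}{R(t)\vee1},\qquad\tau_q=\min\{t\ge0:\widehat{\FDP}(t)\le q\}.
\]
The minimum exists because the counts are right-continuous and vanish for large $t$. MTA rejects $\mathcal H_j$ when $W_j>\tau_q$. Thus $\FDP=\FDP(\tau_q)$ and $\FDR=\E(\FDP)$.

Call a subsequence \emph{regular} if the convergence in Theorem \ref{thm:clt} holds along it and $\sqrt{n/n_\ell}\to\kappa_\ell$ for $\ell=1,2$. Every subsequence contains a regular one. The limit of $W_J$ along it is
\[
T=(\mu+\kappa_1Z^1)^T(\mu+\kappa_2Z^2),\qquad\text{with $T=+\infty$ if $\mu=\infty$.}
\]

\begin{lemma}\label{lem:lln}
Under the conditions of Theorem \ref{thm:clt}, the following hold along a regular subsequence.
\begin{enumerate}
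\item[(i)] Given a label with $\mu\ne\infty$, the law of $T$ has no atoms and is unbounded above and below. It is symmetric if $\theta=0$.
\item[(ii)] If $k\in\{0,1\}$ and $A=(t,\infty]$ or $A=(-\infty,-t)$ with $t\ge0$, then
\[
p^{-1}\#\{j\in\cS_k:W_j\in A\}\longrightarrow\PP(\theta=k,\,T\in A)\quad\text{in mean square.}
\]
\end{enumerate}
\end{lemma}

The two null tails therefore balance at all thresholds simultaneously.

\begin{theorem}\label{thm:sym}
Under the conditions of Theorem \ref{thm:clt},
\[
\Delta:=\sup_{t\ge0}|V(t)-V^-(t)|=o_p(p).
\]
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:fdr}
Let $q\in(0,1)$, let Assumptions \ref{a1} and \ref{a2} hold, and let $\hat\Omega$ be suitable. Then $V(\tau_q)\le qR(\tau_q)+o_p(p)$. Suppose further that one of the following holds.
\begin{enumerate}
\item[(a)] For some constant $t_q>0$, we have $\FDP(t_q)\le q+o_p(1)$ and
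\begin{equation}\label{eq:neg}
\frac1p\sum_{j\in\cS_1}\PP(W_j<-t_q)\to0 .
\end{equation}
\item[(b)] $\tau_q=O_p(1)$. This is so, for instance, if $\PP\{\widehat{\FDP}(t_q)\le q\}\to1$ for some constant $t_q>0$.
\end{enumerate}
Then
\[
\FDP\le q+o_p(1)\qquad\text{and}\qquad\limsup_{n,p\to\infty}\FDR\le q .
\]
\end{theorem}

\begin{remark}
Theorem 3 of \cite{zx} assumes that $\FDP(t)$ has a limit $\FDP^\infty(t)$ for every $t>0$, and that $\FDP^\infty(t_q)\le q$. This implies the first half of (a), including the case of equality. Condition (\ref{eq:neg}) is the negligibility of the non-null negative tail, which \cite{zx} asserts immediately after defining $\widehat{\FDP}$. Case (a) is thus their theorem with its premises written out.

Case (b) does not need (\ref{eq:neg}), and it allows every nonzero $B_j$ to be of order $n^{-1/2}$. A bounded threshold is what a hypothesis on $\FDP(t_q)$ is meant to provide; see the discussion after Proposition 2 in the arXiv version of \cite{dai}. The hypothesis alone does not provide it, because $\widehat{\FDP}$ also counts negative non-null statistics.
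\end{remark}

\section{Two Counterexamples}\label{sec:ex}

Both examples use $n_1=n_2=n/2$, the two slices $(-\infty,0)$ and $[0,\infty)$, and the model
\[
x\sim N(0,\Sigma),\qquad y=\beta^Tx+\zeta,\qquad\zeta\sim N(0,1)\text{ independent of }x .
\]
In both, $\Sigma$ satisfies Assumption \ref{a2}, the sizes of $\cS_0$ and $\cS_1$ are of order $p$, and the growth condition in Remark \ref{rem:omega} holds.

The remaining structural conditions of \cite{zx} hold too. With $\sigma^2=\var(y)$, we have
\[
B=(2\pi\sigma^2)^{-1/2}(-\beta,\beta),\qquad\E(xx^Tf_h)=\Sigma/2 .
\]
So $B$ spans the central subspace and $\cS_1$ is the support of $\beta$. Each slice has probability $1/2$, and $\cov(xf_h)\succeq(\frac12-\frac1{2\pi})\Sigma$. This gives (D1) and (D2). The weak dependence assumption of \cite{zx} concerns the matrices $\Gamma_{jk}$ for $\epsilon=f$. Since $\beta_j^2\le\Omega_{jj}\sigma^2$,
\[
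\Gamma_{jj}=\tfrac12\Omega_{jj}I-B_jB_j^T\succeq(\tfrac12-\tfrac1\pi)\Omega_{jj}I .
\]
By (\ref{eq:mom}), the squared canonical correlations sum to $O(p)$ and the absolute correlations sum to $O(p^{3/2})$. Both parts of that assumption follow.

\subsection{Non-null statistics with a negative tail}

Let $p=2\lfloor n^{1/4}\rfloor$ and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_p)$. Half of the predictors have $\beta_j=n^{-2}$ and $\omega_j=2$. The others are null; $\lfloor\sqrt p\rfloor$ of them have $\omega_j=6$ and the rest have $\omega_j=1$. Take $\hat\Omega=\Omega$ or $\hat\Omega=\hat\Sigma^{-1}$.

The Kullback--Leibler divergence between the law of the sample and its law under $\beta=0$ is $n\beta^T\Sigma\beta/2\to0$. We may therefore compute limiting probabilities with $x$ independent of $y$, keeping the sets $\cS_0$ and $\cS_1$.

Suppose first that $\hat\Omega=\Omega$. Then $\sqrt m\hat B^\ell_{jh}=(\omega_j\hat p_h^\ell)^{1/2}N^\ell_{jh}$, where the $N^\ell_{jh}$ are independent standard normal variables and $\hat p^\ell_h=1/2+O_p(n^{-1/2})$ are the slice frequencies. Using $\hat\Sigma^{-1}$ instead changes these entries by $O_p(p^{3/2}n^{-1/2})=O_p(n^{-1/8})$, uniformly. Since $\max|N^\ell_{jh}|=O_p(\sqrt{\log p})$, in both cases
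\begin{equation}\label{eq:lap}
\max_j|W_j-\omega_j\Lambda_j|\pto0,\qquad\Lambda_j=N^1_{j1}N^2_{j1}+N^1_{j2}N^2_{j2}.
\end{equation}
The $\Lambda_j$ are independent with characteristic function $(1+u^2)^{-1}$, that is, with density $e^{-|u|}/2$. Hence
\[
\FDP(t)\pto\frac{e^{-t}}{e^{-t}+e^{-t/2}},
\]
which decreases to zero as $t\to\infty$. So the hypothesis $\FDP^\infty(t_q)\le q$ holds at every level $q$. It also holds if thresholds are applied to the unscaled $M_j$, because $\max_j|M_j|\pto0$.

Changing the sign of the $j$-th predictor in the second part of the sample preserves the law of the data and changes only the sign of $W_j$. The values $|W_j|$ are distinct and nonzero with probability tending to one, and given these values the signs are independent and fair. Order the signs by decreasing $|W_j|$. Among the first $\nu=\#\{j:|W_j|>\tau_q\}$ of them, the number of minus signs is at most $q$ times the number of plus signs. In an infinite sequence of fair signs, only finitely many initial segments have this property, by the strong law. Thus $\nu=O_p(1)$.

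For fixed $k$, (\ref{eq:lap}) shows that the $k$-th largest $|W_j|$ with $\omega_j=6$ is $(3+o_p(1))\log p$, while the largest over $\cS_1$ is $(2+o_p(1))\log p$. With probability tending to one, every rejection is therefore false. There is at least one rejection when the first sign is positive. Consequently
\[
\liminf\PP(\FDP=1)\ge1/2 .
\]
The first conclusion of Theorem 3 of \cite{zx} fails for every $q\in(0,1)$, and the second fails for every $q<1/2$.

\subsection{A biased estimator of the precision matrix}\label{sec:ex2}

Let $u_j$ be the $j$-th coordinate vector. In the nodewise Lasso, $\hat\gamma_j$ minimizes
\[
\tfrac12(u_j-\gamma)^T\hat\Sigma(u_j-\gamma)+\lambda\|\gamma\|_1
\]
over vectors with $j$-th entry zero, and $\hat\Omega_j=(u_j-\hat\gamma_j)/d_j$ with $d_j=(u_j-\hat\gamma_j)^T\hat\Sigma u_j$. As in \cite{vdg}, the optimality conditions give
\begin{equation}\label{eq:kkt}
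(\hat\Omega\hat\Sigma-I)_{jk}=\frac{\lambda v_{jk}}{d_j},\qquad
d_j=(u_j-\hat\gamma_j)^T\hat\Sigma(u_j-\hat\gamma_j)+\lambda\|\hat\gamma_j\|_1\ge\lambda_{\min}(\hat\Sigma).
\end{equation}
Here $v_{jj}=0$, $|v_{jk}|\le1$, and $v_{jk}=\mathrm{sign}(\hat\gamma_{jk})$ if $\hat\gamma_{jk}\ne0$.

Let $p$ be a multiple of $100$ and $n=2p^7$. The null predictors form two groups $\mathcal A$ and $\mathcal N$, of sizes $p/100$ and $p/2$. Take $\beta_1=1$ and $\beta_j=p^{-2}$ for the other $j\in\cS_1$. With independent standard normal $g_1,\dots,g_p$, put $x_j=g_j+g_1/\sqrt p$ for $j\in\mathcal A$, and $x_j=g_j$ otherwise. The eigenvalues of $\Sigma$ lie in $[0.81,1.21]$. Let $\lambda=C_0\sqrt{\log p/n}$, where $C_0$ is so large that $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\lambda$ with probability tending to one.

On that event, $\hat\gamma_j=0$ and $\hat\Omega_j=u_j/\hat\Sigma_{jj}$ for all $j\notin\mathcal A\cup\{1\}$. Hence (\ref{eq:lap}) holds on $\mathcal N$ with $\omega_j=1$. On $\cS_1\setminus\{1\}$ we have $W_j\pto\infty$, because $n|B_j|^2\to\infty$.

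Now let $j\in\mathcal A$, so that $\Omega_{jj}=1$ and $\Omega_{j1}=-p^{-1/2}$. By (\ref{eq:kkt}), $\|\hat\Omega-\Omega\|=O_p(p\lambda)=o_p(p^{-1/2})$. Thus $d_j\pto1$, and $v_{j1}=1$ with probability tending to one. Use the identity (\ref{eq:exp}) of the appendix with $\Sigma_*=\hat\Sigma$. The $j$-th rows of its first two terms are $O_p(n^{-1/2})=o_p(\lambda)$. Since $\sum_{k\ne1}|B_k|\to0$, the third term gives $\hat B_j=\lambda(B_1+o_p(1))$ in both parts of the sample. As $|B_1|\ge c$, we find $W_j\pto\infty$ on $\mathcal A$ as well.

The statistics within each group are exchangeable, so
\[
\frac{R(t)}p\pto\frac12+\frac{e^{-t}}4,\qquad\frac{R^-(t)}p\pto\frac{e^{-t}}4,\qquad\frac{V(t)}p\pto\frac1{100}+\frac{e^{-t}}4 .
\]
By monotonicity, the convergence is uniform in $t$. For $q=0.1$, condition (a) holds with a large $t_q$. Condition (b) holds too, since $\tau_q\pto\log(9/2)$. Nevertheless $\FDP\pto0.118$. Some requirement on $\hat\Omega$ beyond consistency is therefore unavoidable.

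\section{Conclusion}\label{sec:con}

The asymptotic validity of MTA follows from an operator norm bound and the central limit theorem in dimension $4H$. Sub-Gaussian tails and bounded eigenvalues already provide the weak dependence that is needed. With a suitable $\hat\Omega$, the number of false discoveries is always at most $q$ times the number of discoveries, plus $o_p(p)$. Conditions (a) and (b) serve only to make the number of discoveries of order $p$. When it is of smaller order, finer tail estimates such as those of \cite{du,hgz} are needed. When it stays bounded, a short run of positive signs can decide the outcome. Our first example uses this mechanism, which is studied for mirror thresholds in \cite{zhang}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The variable $B_{\cdot h}^Tx$ is the $L^2$ projection of $f_h$ onto the linear functions of $x$. Hence $B_{\cdot h}^T\Sigma B_{\cdot h}\le1$ and $\|B\|_F\le C$. Assumptions \ref{a1} and \ref{a2} now give $\E\epsilon_h^6\le C$ and $\E(a^T\Omega x)^6\le C$ for unit vectors $a\in\RR^p$. By the Cauchy--Schwarz inequality,
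\[
\E|a^T\xi_{\cdot h}|^3\le C\qquad(|a|=1).
\]
Taking coordinate vectors for $a$ proves the first bound in (\ref{eq:mom}). The same display shows that each of the $H^2$ matrices $\E(\xi_{\cdot h}\xi_{\cdot h'}^T)$ has operator norm at most $C$, and so has squared Frobenius norm at most $Cp$. Summing over $h$ and $h'$ proves the third bound.

Next, $f^T\mathbf 1=1$ and $B\mathbf 1=\Omega\E x=0$, so $\epsilon^T\mathbf 1=1$ and $\xi\mathbf 1=\Omega x$. Thus $\mathbf 1^T\Gamma_{jj}\mathbf 1=\Omega_{jj}\ge c$.

Finally, $m^{-1}\sum_ix_if_i^T=\Sigma\bar\xi+\Sigma_*B$ for either choice of $\Sigma_*$. Therefore
\begin{equation}\label{eq:exp}
\hat B-B=\bar\xi+(\hat\Omega-\Omega)\Sigma\bar\xi+(\hat\Omega\Sigma_*-I)B .
\end{equation}
Since $\E\|\bar\xi\|_F^2\le Cp/m$, the last two terms have Frobenius norm $o_p(\sqrt{p/m})$ by Definition \ref{def}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
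By compactness, pass to a subsequence along which $L_J$ converges in distribution to some $L=(\theta,\mu,\Gamma)$. Then $(L_J,L_K)$ converges to two independent copies of $L$. The conditions ``$\mathbf 1^T\Gamma\mathbf 1\ge c$'' and ``$\theta=1$ or $\mu=0$'' are closed and hold for every $L_j$, so they hold for $L$.

Let $S^\ell=\sqrt{n_\ell}\,\bar\xi$, computed from part $\ell$, and let $\varphi_j(a)=\exp(-a^T\Gamma_{jj}a/2)$. Fix $a,b\in\RR^H$. The variable $X=a^T\xi_j+b^T\xi_k$ is centered, has bounded third absolute moment, and has variance
\[
v=a^T\Gamma_{jj}a+b^T\Gamma_{kk}b+2a^T\Gamma_{jk}b .
\]
Taylor's formula gives $\E e^{iX/\sqrt{n_\ell}}=e^{-v/(2n_\ell)}+O(n^{-3/2})$. Raising this to the power $n_\ell$ yields, uniformly in $j$ and $k$,
\[
\E\exp(ia^TS_j^\ell+ib^TS_k^\ell)=e^{-v/2}+O(n^{-1/2})=\varphi_j(a)\varphi_k(b)+O\big(\|\Gamma_{jk}\|_F+n^{-1/2}\big).
\]
By (\ref{eq:mom}), $\E\|\Gamma_{JK}\|_F^2\le C/p\to0$. The two parts of the sample are independent. Hence, for every continuous function $g$ and all $a_\ell,b_\ell\in\RR^H$,
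\[
\E\Big[g(L_J,L_K)\prod_{\ell=1}^2\exp(ia_\ell^TS_J^\ell+ib_\ell^TS_K^\ell)\Big]
=\E\Big[g(L_J,L_K)\prod_{\ell=1}^2\varphi_J(a_\ell)\varphi_K(b_\ell)\Big]+o(1).
\]
The integrand on the right is a fixed bounded continuous function of $(L_J,L_K)$. Its expectation converges to the value of the left side under the claimed limit law. Taking complex exponentials for $g$, L\'evy's continuity theorem proves the assertion with $S^\ell$ in place of $\hat Z^\ell$. The replacement is harmless, because Lemma \ref{lem:mom} gives
\[
\E\min\{1,|\hat Z_J^\ell-S_J^\ell|^2\}\le\E\min\Big\{1,\frac1p\sum_j|\hat Z_j^\ell-S_j^\ell|^2\Big\}\to0,
\]
and likewise for $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
(i) In an orthonormal eigenbasis of $\Gamma$, the variable $T$ is a sum of $H$ independent terms. Since $\Gamma\ne0$, one of them is the product of two independent nondegenerate normal variables. That term has no atoms and is unbounded above and below, so the same is true of $T$. If $\theta=0$, then $\mu=0$, and replacing $Z^2$ by $-Z^2$ changes the sign of $T$.

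(ii) The map $(\mu,z,z')\mapsto(\mu+z)^T(\mu+z')$, set to $+\infty$ at $\mu=\infty$, is continuous into $(-\infty,\infty]$. By Theorem \ref{thm:clt}, $(\theta_J,W_J)$ and $(\theta_K,W_K)$ converge jointly to independent copies of $(\theta,T)$. By (i), $T$ has no atom at the finite endpoint of $A$. Write $F_n=p^{-1}\#\{j\in\cS_k:W_j\in A\}$ and $F=\PP(\theta=k,T\in A)$. Then
\[
\E F_n=\PP(\theta_J=k,\,W_J\in A)\to F,\qquad
\E F_n^2=\PP(\theta_J=\theta_K=k,\ W_J\in A,\ W_K\in A)\to F^2 .
\]
Hence $\E(F_n-F)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
It is enough to argue along a regular subsequence. By Lemma \ref{lem:lln}, both $V(t)/p$ and $V^-(t)/p$ converge in probability to
\[
G(t)=\PP(\theta=0,\,T>t),
\]
which is continuous and decreases to zero. Given $\eta>0$, choose $0=t_0<\dots<t_r=\infty$ so that $G$ falls by at most $\eta$ between consecutive points. By monotonicity, $V/p$ and $V^-/p$ are uniformly within $\eta+o_p(1)$ of $G$. Thus $\Delta/p\le2\eta+o_p(1)$.
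\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Since $q<1$ and the counts are integers, the definition of $\tau_q$ gives $V^-(\tau_q)\le R^-(\tau_q)\le qR(\tau_q)$. So $V(\tau_q)\le qR(\tau_q)+\Delta$, and Theorem \ref{thm:sym} proves the first assertion. It also follows that, for any fixed $t$,
\begin{equation}\label{eq:key}
\FDP\le q+\frac{\Delta}{R(t)\vee1}\qquad\text{on the event }\{\tau_q\le t\}.
\end{equation}
It remains to show that $(\FDP-q)_+\pto0$, since bounded convergence then gives $\limsup\FDR\le q$. We may again work along a regular subsequence.

Assume (b). By Lemma \ref{lem:lln}, $R(t)/p\pto\PP(T>t)>0$, so the last term of (\ref{eq:key}) is $o_p(1)$. For every $\eta>0$ we obtain
\[
\limsup\PP(\FDP>q+\eta)\le\limsup\PP(\tau_q>t),
\]
and the right side tends to zero as $t\to\infty$.

Assume (a). By (\ref{eq:neg}) and Lemma \ref{lem:lln}(ii), $\PP(\theta=1,T<-t_q)=0$. By Lemma \ref{lem:lln}(i), this forces $\mu=\infty$, and so $T=+\infty$, almost surely on $\{\theta=1\}$. With $\pi_1=\PP(\theta=1)$, we have $G(t)+\pi_1=\PP(T>t)>0$. Both $\FDP(t)$ and $\widehat{\FDP}(t)$ therefore converge in probability to
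\[
\frac{G(t)}{G(t)+\pi_1}.
\]
At $t=t_q$ this limit is at most $q<1$, so $\pi_1>0$. The limit is then strictly below $q$ for a large fixed $t$, and $\PP(\tau_q\le t)\to1$. Thus (b) holds along the subsequence, and the previous paragraph applies.
\end{proof}

\end{document}
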